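\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\Ser}{{\mathcal S}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\DD}{{\mathbb D}}
\newcommand{\TT}{{\mathsf T}}
\newcommand{\qq}{{\mathsf q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ps}{\mathbin{\square}}
\newcommand{\red}{\rightsquigarrow}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
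\renewcommand{\labelenumii}{\rm(\alph{enumii})}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Moreau's identity is the only nontrivial law relating
sums, parallel sums, and linear compositions of monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine all the identities between formulas built from nonlinear
monotone operators by sums, parallel sums, inverses, and compositions
with linear isomorphisms. Each of them follows from linear algebra,
the rule $(A^{-1})^{-1}=A$, and Moreau's identity
$J_A+J_{A^{-1}}=\Id$, and each formula has an essentially unique
reduced form. When the linear operators are scalars, a single tuple of
functions on the real line tests all identities in all Hilbert spaces.
In that setting we also find the least nesting depth and the least
number of operator evaluations that a formula requires, we determine
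which formulas have an explicit resolvent, and we characterize the
resolvent average. The calculus of sums, infimal convolutions, and
conjugates of convex functions is treated as well.
\end{abstract}

{\bfseries Keywords}
monotone operator, Moreau's identity, parallel sum, reduced form,
resolvent average, splitting algorithm

{\bfseries Mathematics Subject Classifications (2020)}
47H05, 49N15, 90C25, 08B05.

\section{Introduction}

A splitting algorithm is designed for a formula rather than for the
operator that the formula denotes. In \cite{CP}, Combettes and Pesquet
solved inclusions governed by operators of the form
\begin{equation}\label{e:cp}
A+\sum_{i=1}^mL_i^*(B_i\ps D_i)L_i+C,
\quad\text{where}\quad B\ps D=(B^{-1}+D^{-1})^{-1},
\end{equation}
by activating each constituent on its own. Other arrangements of sums
and parallel sums have since been treated in signal recovery
\cite{Becker} and in circuit theory \cite{Chaffey}. As the cost of
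such methods is read off the formula, one would like to know in which
other ways the same operator can be written. This is the question
addressed here.

\begin{problem}\label{prob:1}
Call \emph{mixture} a formula obtained from variables $X_1,\ldots,X_p$
and from $\Id$ by addition, inversion, and multiplication on either
side by strictly positive numbers. In particular, parallel sums and
resolvents $J_E=(\Id+E)^{-1}$ of mixtures are mixtures. Two mixtures
are \emph{equivalent} if they yield the same operator whenever the
variables are replaced by strongly monotone Lipschitzian operators on
a real Hilbert space. The problem is to find all pairs of equivalent
mixtures, and to do the same for \emph{composite mixtures}, in which
one may also form $L^*EL$ and $LEL^*$, where $L$ is one of finitely
many variables standing for invertible bounded linear operators.
\end{problem}

The assumptions on the operators serve only to set qualification
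conditions aside, and we shall return to maximally monotone operators.
The following examples show what an answer must account for.

\begin{example}
Moreau's identity \cite{BC,Moreau} is the equivalence
\begin{equation}\label{e:moreau}
(A\ps\Id)+(A^{-1}\ps\Id)=\Id,
\quad\text{i.e.,}\quad J_{A^{-1}}+J_A=\Id.
\end{equation}
Thus a variable can disappear from a mixture although nothing is
subtracted.
\end{example}

\begin{example}
The resolvent of a Yosida approximation satisfies
$J_{A\ps\Id}=(\Id+J_{2A})/2$ \cite{BC}. Here a level of nesting
disappears.
\end{example}

\begin{example}
The nonlinear Woodbury formula
$J_{L^*BL}+L^*(B^{-1}+LL^*)^{-1}L=\Id$ is an equivalence of composite
mixtures.
\end{example}

\begin{example}\label{ex:foster}
Positive definite matrices satisfy
\begin{equation}
A\ps(A+B)=\tfrac12A+\tfrac14\big((2A)\ps B\big).
\end{equation}
More generally, every formula in two such matrices built from sums,
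parallel sums, and positive multiples has a partial fraction expansion
$\alpha A+\sum_i(\alpha_iA)\ps(\beta_iB)+\beta B$, the finite case of
the representation in \cite{Kubo}. For two matrices, the shape
\eqref{e:cp} is therefore universal. We shall see that this fails for
nonlinear operators.
\end{example}

Properties of the parallel sum have been collected one at a time, for
matrices in \cite{AD} and for nonlinear operators in
\cite{Alwadani,BC,Passty}. When all the operators are linear, the
identities are rational identities between matrices, a classical
subject \cite{Amitsur}. In the nonlinear case we know of no work that
asks whether the familiar rules are complete. The closest result known
to us is that of \cite{Adly}, which excludes certain closed formulas
for the proximity operator of a sum of two functions.

Our aim is to solve Problem~\ref{prob:1}. We show that, apart from
linear algebra and $(A^{-1})^{-1}=A$, the only law is
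\eqref{e:moreau}, and that it need only be applied in one direction.
The result is a reduced form which is essentially unique and is the
most economical way of writing the mixture. In particular, the
observation made in \cite{CP} that the resolvents of $A+C$ and
$B_i^{-1}+D_i^{-1}$ are usually out of reach becomes a theorem about
all mixtures.

Section~\ref{sec:2} introduces the rules and the reduced forms.
Problem~\ref{prob:1} is solved in Section~\ref{sec:3}. Consequences
for splitting algorithms are drawn in Section~\ref{sec:4}, and convex
functions are the subject of Section~\ref{sec:5}.

\section{Notation and background}\label{sec:2}

Throughout, $\HH$ is a real Hilbert space, and the terminology of
monotone operator theory is that of \cite{BC}. The class of strongly
monotone Lipschitzian operators from $\HH$ to $\HH$ is $\MM(\HH)$.
Its members are bijective, and it is stable under all the operations
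of Problem~\ref{prob:1}. Mixtures can also be evaluated at set-valued
operators in the usual way.

Intermediate calculations require coefficients that are negative or
noncommuting. Let $\DD$ be a division ring; the reader may think of
$\DD=\RR$ until Theorem~\ref{t:2}. The \emph{expressions} over $\DD$
are generated from $\Id,X_1,\ldots,X_p$ by the operations $E+F$, $aE$
($a\in\DD$), $Eb$ ($b\in\DD\smallsetminus\{0\}$), and $E^{-1}$. The
\emph{height} of an expression is its largest number of nested
inversions. Given maps $A=(A_1,\ldots,A_p)$ from a left $\DD$-vector
space to itself, $E(A)$ is obtained by substitution, with
$(Eb)(A)\colon x\mapsto E(A)(bx)$. We say that $E$ is \emph{defined}
at $A$ if every map that has to be inverted is bijective.

We write $E\equiv F$ if $F$ is obtained from $E$ by applying the
following \emph{linear rules} to subexpressions, finitely many times
and in either direction:
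\begin{equation}\label{e:lin}
\begin{gathered}
E+F\equiv F+E,\quad (E+F)+G\equiv E+(F+G),\quad
E+0\,\Id\equiv 1E\equiv E1\equiv E,\\
a(bE)\equiv(ab)E,\quad a(E+F)\equiv aE+aF,\quad(a+b)E\equiv aE+bE,\\
(Ea)b\equiv E(ab),\quad(E+F)b\equiv Eb+Fb,\quad(aE)b\equiv a(Eb),\\
\Id\,b\equiv b\,\Id,\quad\Id^{-1}\equiv\Id,\quad
(aEb)^{-1}\equiv b^{-1}E^{-1}a^{-1}\;\;(a\neq0).
\end{gathered}
\end{equation}
We say that $E$ \emph{reduces} to $F$, and write $E\red F$, if one may
also use the rules
\begin{equation}\label{e:simp}
0E\red0\,\Id,\qquad(E^{-1})^{-1}\red E,\qquad
(\Id+E^{-1})^{-1}\red\Id-(\Id+E)^{-1}
\end{equation}
from left to right. The last one is Moreau's identity. The rules are
sound:
\begin{equation}\label{e:sound}
\text{if $E\red F$ and $E$ is defined at $A$, then so is $F$, and
$E(A)=F(A)$.}
\end{equation}
Only the last rule calls for a check. If $B$ and $\Id+B^{-1}$ are
bijective, then so is $\Id+B=(\Id+B^{-1})\circ B$, and both sides map
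$x+Bx$ to $Bx$. As is known \cite{Calcan}, monotonicity plays no role
here.

Two expressions $S$ and $S'$ are \emph{similar} if $S'\equiv aS$ for
some $a\neq0$. \emph{Atoms} and \emph{reduced} expressions are defined
together by induction. Every $X_ib$ is an atom. An expression
\begin{equation}\label{e:R}
R=c\,\Id+a_1S_1+\cdots+a_mS_m\qquad(m\geq0)
\end{equation}
is reduced if the $a_j$ are nonzero and the $S_j$ are pairwise
dissimilar atoms; we call $c$ its \emph{constant}, the $S_j$ its
atoms, and the $a_jS_j$ its \emph{terms}. If $R$ is reduced and either
$m\geq2$, or $m=1$ and $S_1$ has height $0$, then $R^{-1}$ is an atom.

A \emph{test tuple} on $\RR^n$ consists of smooth operators
$T_1,\ldots,T_p$ in $\MM(\RR^n)$ that vanish at $0$ and whose Taylor
coefficients of degree at least $1$ at $0$ are, all together,
algebraically independent over $\mathbb Q$. Such tuples exist. Set
\begin{equation}
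T_i\colon x\mapsto x+\sum_{|\alpha|\geq1}
(\sin x_1)^{\alpha_1}\cdots(\sin x_n)^{\alpha_n}\,\theta_{i,\alpha},
\end{equation}
where the vectors $\theta_{i,\alpha}\in\RR^n$ are small, decay fast,
and have algebraically independent entries. The Taylor coefficients
are obtained from these entries by a unitriangular affine
transformation over $\mathbb Q$. For $n=1$, the Lindemann--Weierstrass
theorem allows the choice $\theta_{i,j}=4^{-j}\exp(-\sqrt{\pi_{i,j}})$,
where the $\pi_{i,j}$ are distinct primes. An expression is
\emph{admissible} for $T$ if it is defined at $T$ and every map that
is inverted is a smooth diffeomorphism. Mixtures are admissible, and
the proof of \eqref{e:sound} shows that reduction preserves
admissibility.

\section{Main result}\label{sec:3}

We begin with real coefficients. Since the equivalence of two mixtures
lies between (a) and (c) in item (ii) below, the next theorem settles
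the first part of Problem~\ref{prob:1}.

\begin{theorem}\label{t:1}
Let $T$ be a test tuple on $\RR$, and let $E$ and $F$ be expressions
over $\RR$ that are admissible for $T$, for instance mixtures.
\begin{enumerate}
\item
$E$ reduces to a reduced expression, called a reduced form of $E$,
whose height and number of occurrences of each variable are at most
those of $E$.
\item
The following are equivalent.
\begin{enumerate}
\item $E(T)=F(T)$.
\item $E$ and $F$ reduce to a common expression.
\item $E(A)=F(A)$ for every tuple $A$ of maps on a real vector space
at which $E$ and $F$ are defined.
\end{enumerate}
\item
If $E(T)=F(T)$, then any reduced forms of $E$ and $F$ have the same
constant, and their terms can be paired so that
$a_jS_j\equiv a'_jS'_j$. Paired atoms have the same height and the
same number of occurrences of each variable.
\item
Suppose that $E$ and $F$ are equivalent mixtures, and let $A$ be a
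tuple of maximally monotone operators on $\HH$.
\begin{enumerate}
\item The set $\gra E(A)\cup\gra F(A)$ is monotone. Hence $E(A)=F(A)$
whenever both are maximally monotone.
\item If $\Id$ occurs in neither $E$ nor $F$, then $E(A)=F(A)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof has three parts. We first construct reduced forms. We then
show that points on the graphs of a test tuple satisfy few linear
relations. Finally, we recover a reduced expression from the linear
relations between the graph points that it uses.

\begin{lemma}\label{l:red}
Let $E$ be an expression over $\DD$ which is defined at some tuple of
maps on a nonzero space. Then $E$ reduces to a reduced expression,
with no increase in the height or in the number of occurrences of any
variable.
\end{lemma}

\begin{proof}
For an atom $S$ and $b\neq0$, define an atom $S^b\equiv Sb$ by
$(X_ib')^b=X_i(b'b)$ and $(R^{-1})^b=(b^{-1}R)^{-1}$, where $b^{-1}$
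is distributed over the coefficients of $R$. This operation preserves
heights, occurrences, and dissimilarity. Hence, if $R$ is as in
\eqref{e:R} and $a,b\neq0$, the linear rules turn $aRb$ into a reduced
expression with atoms $S_j^b$.

We now argue by induction on $E$. The cases of $\Id$, of a variable,
and of a multiple are clear. In a sum of two reduced expressions, we
collect similar atoms and discard those whose coefficient becomes $0$.
It remains to invert a reduced expression $R$. The expression $R^{-1}$
is an atom except in two cases. If $m=0$, then $c\neq0$ by
\eqref{e:sound}, and $R^{-1}\equiv c^{-1}\Id$. If
$R=c\,\Id+aP^{-1}$, then
\begin{equation}\label{e:inv}
\begin{cases}
R^{-1}\red Pa^{-1},&\text{if}\;c=0;\\
R^{-1}\equiv(\Id+Q^{-1})^{-1}c^{-1}\red
c^{-1}\Id-(c\,\Id+cQ)^{-1},\;\;Q=P(a^{-1}c),&\text{if}\;c\neq0.
\end{cases}
\end{equation}
After distribution, the atoms of $c\,\Id+cQ$ agree in number and in
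height with those of $P$, so that its inverse is an atom.
\end{proof}

Let $\Ser$ be a left $\DD$-vector space, let $\Ser^\circ$ be a
nonempty subset of $\Ser$, and let $\TT=(\TT_1,\ldots,\TT_p)$ be maps
from $\Ser$ to $\Ser$. A \emph{leaf} is a pair
$(i,x)\in\{1,\ldots,p\}\times\Ser^\circ$. For a set $K$ of leaves,
\begin{equation}
[K]=\operatorname{span}_{\DD}\{x,\TT_ix\mid(i,x)\in K\}.
\end{equation}
We call $(\Ser,\Ser^\circ,\TT)$ a \emph{generic model} if $\Ser^\circ$
is invariant under nonzero scalars and under $G^{-1}(\TT)$ whenever
$G^{-1}$ is defined at $\TT$, and if
\begin{equation}\label{e:dim}
\dim[K]\geq|K|+1\quad\text{for every nonempty finite set $K$ of leaves.}
\end{equation}

\begin{lemma}\label{l:model}
Let $T$ be a test tuple on $\RR^n$, let $k$ be a finitely generated
subfield of $\RR$, and let $\DD$ be a division ring of $n\times n$
matrices over $k$ that contains the identity matrix. Let $\Ser$ be the
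space of $\RR^n$-valued formal power series in $w=(w_1,\ldots,w_n)$
without constant term, let $\Ser^\circ$ consist of those whose
Jacobian determinant is a nonzero series, and let $\TT_i$ be
substitution into the Taylor series of $T_i$. Then
$(\Ser,\Ser^\circ,\TT)$ is a generic model.
\end{lemma}

\begin{proof}
Every expression defined at $\TT$ acts by substitution into a series.
Indeed, if substitution into $f$ is bijective, then $f(g)=w$ for some
$g\in\Ser$, and the inverse is substitution into $g$. The invariance
of $\Ser^\circ$ thus follows from the chain rule.

Let $k_N$ be the field generated by the Taylor coefficients of $T$ of
degree less than $N$. The transcendence degree of the compositum
$kk_N$ over $k_N$ is finite and nonincreasing in $N$. Fix $N$ from
which it is constant. By additivity of transcendence degrees, the
coefficients of degree at least $N$ are then algebraically independent
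over $kk_N$. Denote by $\tau_{j,\alpha,r}$ the coefficient of
$x^\alpha$ in the $r$th component of $T_j$. In characteristic zero,
derivations extend to larger fields. Hence, for $|\alpha|\geq N$,
there is a derivation $\partial_{j,\alpha,r}$ of $\RR$ that maps
$\tau_{j,\alpha,r}$ to $1$ and vanishes on $k$ and on all the other
Taylor coefficients. We let it act on series coefficientwise.

Let $\mathbb F$ be the fraction field of $\RR[[w]]$. For $y\in\Ser$,
let $dy$ be the matrix over $\mathbb F$ with $n$ rows whose columns
are the vectors $\partial y/\partial w_r$ and
$\partial_{j,\alpha,r}y$. The map $d$ is additive and $d(ay)=a\,dy$
for $a\in\DD$. Therefore the rows of the matrices $(dy)_{y\in[K]}$
span an $\mathbb F$-space $W$ of dimension at most $n\dim[K]$. For
$(i,x)\in K$, this space contains the rows of
\begin{equation}
\Omega_{i,x}=d(\TT_ix)-\TT_i'(x)\,dx,
\end{equation}
where $\TT_i'$ is the formal Jacobian matrix. By the chain rule, the
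columns of $\Omega_{i,x}$ that correspond to $w$ vanish, and the
column $(j,\alpha,r)$ is $\delta_{ij}x^\alpha$ times the $r$th unit
vector.

For finitely many distinct nonzero points $x\in\mathbb F^n$, the
families $(x^\alpha)_{|\alpha|\geq N}$ are linearly independent. To
see this, take a polynomial that vanishes at all the points but one,
and multiply it by the $N$th power of a coordinate that is nonzero at
that point. Thus the matrices $(\Omega_{i,x})_{(i,x)\in K}$ supply
$n|K|$ independent rows, all of which vanish in the columns that
correspond to $w$. For any one $(i,x)\in K$, these columns of $dx$
form an invertible matrix, which supplies $n$ further rows. Hence
$\dim W\geq n(|K|+1)$.
\end{proof}

Let us fix a generic model, and call a nonempty finite set $K$ of
leaves \emph{tight} if $\dim[K]=|K|+1$. Singletons are tight. Suppose
that $K$ and $K'$ are tight and that $[K]\cap[K']\neq\{0\}$. Then
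\[
\dim[K\cup K']+\dim([K]\cap[K'])=(|K\cup K'|+1)+(|K\cap K'|+1),
\]
and each term on the left is at least the corresponding one on the
right. Consequently,
\begin{equation}\label{e:tight}
K\cup K'\;\text{is tight and}\;
\begin{cases}
\dim([K]\cap[K'])=1,&\text{if}\;K\cap K'=\varnothing;\\
K\cap K'\;\text{is tight and}\;[K]\cap[K']=[K\cap K'],
&\text{otherwise.}
\end{cases}
\end{equation}
We abbreviate $E(\TT)t$ to $Et$. The set of leaves used by an atom at
$t\in\Ser^\circ$ is defined by
\begin{equation}
K(X_ib,t)=\{(i,bt)\}\quad\text{and}\quad
K(R^{-1},t)=\bigcup_{j=1}^mK(S_j,R^{-1}t),
\end{equation}
where $R$ is as in \eqref{e:R}. Note that $K(S^b,t)=K(S,bt)$.

\begin{proposition}\label{p:1}
Let $t\in\Ser^\circ$, and let $S,S',S_1,\ldots,S_m$ be atoms defined
at $\TT$.
\begin{enumerate}
\item
$K(S,t)$ is tight, and it has as many leaves of index $i$ as $X_i$ has
occurrences in $S$. The vectors $t$ and $St$ are linearly independent
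and lie in $[K(S,t)]$.
\item
If $H$ is tight, meets $K(S,t)$, and satisfies $t\in[H]$, then
$K(S,t)\subset H$.
\item
If $S$ and $S'$ are similar, then they have the same height and
$K(S,t)=K(S',t)$. Otherwise $K(S,t)\cap K(S',t)=\varnothing$.
\item
Suppose that $S_1,\ldots,S_m$ are pairwise dissimilar. Then every
nonempty union of the sets $K(S_j,t)$ is tight, and the sum of the
spaces $[K(S_j,t)]/\DD t$ is direct. In particular,
$t,S_1t,\ldots,S_mt$ are linearly independent.
\end{enumerate}
\end{proposition}

\begin{proof}
We argue by induction on the largest height involved, for all $t$ at
once. At each stage, (iv) follows from (i) and (iii): the unions are
tight by \eqref{e:tight} and, the sets being disjoint, the dimensions
of the quotients add up.

Suppose first that $S$ has a single occurrence of a variable. Then
$K(S,t)=\{(i,x)\}$, and $x$ and $u=\TT_ix$ are independent by
\eqref{e:dim}. There are two possibilities:
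\begin{equation}\label{e:single}
\begin{array}{lll}
S=X_ib,&t=b^{-1}x,&St=u;\\[1mm]
S=(c\,\Id+aX_ib)^{-1}\equiv b^{-1}(cb^{-1}\Id+aX_i)^{-1},\quad&
t=cb^{-1}x+au,\quad&St=b^{-1}x.
\end{array}
\end{equation}
Since $a\neq0$, (i) holds, and (ii) is trivial. Moreover, the
coordinates of $t$ in the basis $(x,u)$ determine the height of $S$
and its similarity class.

Every other atom is of the form $S=R^{-1}$, with $R$ as in \eqref{e:R}
and $m\geq2$. Set $s=St$, $K_j=K(S_j,s)$, and $K=K(S,t)$. By the
induction hypothesis, the \emph{blocks} $K_j$ partition the tight set
$K$, and
\begin{equation}\label{e:direct}
[K]/\DD s=\bigoplus_{j=1}^m[K_j]/\DD s,\qquad
t=cs+\sum_{j=1}^ma_jS_js.
\end{equation}
The class of $t$ has a nonzero component in every summand, which
proves (i). We claim that
\begin{equation}\label{e:blocks}
\text{a tight subset of $K$ is contained in a block or is a union of
blocks.}
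\end{equation}
Indeed, let $H\subset K$ be tight and meet both $K_j$ and
$K\smallsetminus K_j$. By \eqref{e:dim},
$\dim[H\cap K_j]+\dim[H\smallsetminus K_j]\geq|H|+2>\dim[H]$. These
two spaces therefore share a nonzero vector, which lies in $\DD s$ by
\eqref{e:direct}. Thus $s\in[H]$, and (ii) applied to $S_j$ at $s$
gives $K_j\subset H$.

(ii): By \eqref{e:tight}, $H\cap K$ is tight and $t\in[H\cap K]$. By
\eqref{e:direct}, $H\cap K$ meets every block. Since $m\geq2$,
\eqref{e:blocks} yields $H\cap K=K$.

(iii): Let $S$ and $S'$ now be arbitrary, and set $K=K(S,t)$ and
$K'=K(S',t)$. If these sets are disjoint, then $[K]\cap[K']=\DD t$ by
\eqref{e:tight}. Since $St\notin\DD t$, the atoms are dissimilar. If
the sets meet, then $K=K'$ by (ii), and we must show that the atoms
are similar and have the same height. For $|K|=1$ this was noted after
\eqref{e:single}.

Otherwise, write $S=R^{-1}$ and $S'=R'^{-1}$ as above, and use primes
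for the objects attached to $S'$. No block $K'_l$ is a proper subset
of a block $K_j$, since the tight set $K\smallsetminus K'_l$ would
then violate \eqref{e:blocks}. Hence, by \eqref{e:blocks}, every
$K'_l$ is a union of blocks $K_j$. By symmetry the two partitions
coincide, say $K'_j=K_j$. It follows that
\[
\DD s=[K_1]\cap[K\smallsetminus K_1]=\DD s',
\]
so that $s'=bs$ for some $b\neq0$. Now
$K((S'_j)^b,s)=K(S'_j,s')=K(S_j,s)$ and, by induction, $(S'_j)^b$ is
similar to $S_j$ and has the same height. The linear rules thus turn
$R'b$ into a linear combination of $\Id,S_1,\ldots,S_m$. Its value at
$s$ is $R's'=t=Rs$, and the vectors $s,S_1s,\ldots,S_ms$ are
independent. Hence $R'b\equiv R$ and $S\equiv b^{-1}S'$, and the
heights agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
(i): This is Lemma~\ref{l:red}.

(ii) and (iii): The implication (b)$\Rightarrow$(c) is
\eqref{e:sound}, and (c)$\Rightarrow$(a) is clear. Assume (a), let $R$
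and $R'$ be reduced forms of $E$ and $F$, and let $k$ be the field
generated by their coefficients. They are also reduced over $k$. In
the model of Lemma~\ref{l:model} with $n=1$ and $\DD=k$, they are
defined at $\TT$, and $Rw=R'w$ because these are the Taylor series of
$E(T)$ and $F(T)$. Choose one representative of each similarity class
of atoms of $R$ or $R'$, and express both $R$ and $R'$ in terms of
these. By Proposition~\ref{p:1}(iv), the coefficients agree. This
gives $R\equiv R'$, hence (b), and it gives the pairing in (iii). The
last assertion of (iii) follows from items (i) and (iii) of
Proposition~\ref{p:1}.

(iv)(a): For $\varepsilon>0$, set
$A_i^\varepsilon=(A_i\ps\varepsilon^{-1}\Id)+\varepsilon\Id
\in\MM(\HH)$. We claim that, for every mixture $G$ and every
$(x,u)\in\gra G(A)$, there exists $\kappa\geq0$ such that
\begin{equation}\label{e:approx}
(\forall\varepsilon>0)\big(\forall(y,v)\in\gra G(A^\varepsilon)\big)
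\quad\scal{y-x}{v-u}\geq-\kappa\varepsilon.
\end{equation}
This property holds for $\Id$ and passes to sums, inverses, and
positive scalings. For $G=X_i$, we have $v=v'+\varepsilon y$ with
$v'\in A_i(y-\varepsilon v')$, and monotonicity gives
\[
\scal{y-x}{v-u}\geq\varepsilon\scal{v'}{v'-u}
+\varepsilon\scal{y-x}{y}\geq-\varepsilon(\|u\|^2+\|x\|^2)/4.
\]
Choosing $(y,v)$ in \eqref{e:approx} with $y+v=x+u$, we get
$\|y-x\|^2=\|v-u\|^2\leq\kappa\varepsilon$. Thus every point of
$\gra E(A)\cup\gra F(A)$ is the limit as $\varepsilon\downarrow0$ of
points of the monotone sets
$\gra E(A^\varepsilon)=\gra F(A^\varepsilon)$.

(iv)(b): If two points of a maximally monotone graph satisfy
$\scal{x-y}{u-v}=0$, then the segment between them is monotonically
related to the graph and therefore lies in it. Among monotone
operators, this property passes to sums, inverses, and positive
scalings. Hence $G(A)$ has convex values for every mixture $G$, and
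\begin{equation}\label{e:convex}
aG(A)+a'G(A)=(a+a')G(A)\qquad(a,a'>0).
\end{equation}
Reordering sums, adding $0\,\Id$, distributing positive factors over
sums and inverses, and removing double inversions are valid for all
set-valued operators.

Call a reduced expression with $m\geq1$ \emph{plain} if, at every
level, its constant is $0$ and its other coefficients are strictly
positive. Two plain expressions that agree at $T$ agree at $A$.
Indeed, by (iii) it is enough to compare paired terms. At height $0$
they are identical. Otherwise they are $aP^{-1}$ and $a'P'^{-1}$, and
we apply induction on the height to $Pa^{-1}$ and $P'a'^{-1}$.

Finally, run the proof of Lemma~\ref{l:red} on a mixture in which
$\Id$ does not occur. Similar plain terms are positive multiples of
one another at $T$, since both are increasing, and hence also at $A$.
So nothing cancels, all the reduced expressions met are plain, only
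the first line of \eqref{e:inv} is used, and by \eqref{e:convex} the
value at $A$ never changes. Applying this to $E$ and to $F$ completes
the proof.
\end{proof}

We turn to composite mixtures $E$ and $F$ with linear variables
$L_1,\ldots,L_l$. Let $k_0$ be the field generated by their real
coefficients. For each power $n$ of $2$, let $\Lambda_n$ be an
$l$-tuple of real $n\times n$ matrices whose entries are algebraically
independent over $k_0$. We use the following classical fact (see
\cite{PS}): a rational expression over $k_0$ in the $L_j$ and $L_j^*$
that is defined at $\Lambda_n$ is either zero or invertible there.
(A tensor product of generic quaternion algebras gives a division
algebra of degree $n$ with an orthogonal involution. After extension
of scalars it is Zariski dense in the matrix algebra with
transposition, so a nonzero expression takes an invertible value.) The
values at $\Lambda_n$ thus form a division ring $\DD_n$.

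A rational expression that is defined, or defined and nonzero, at
$\Lambda_n$ remains so at $\Lambda_{2n}$, as block diagonal matrices
show. Hence the rational expressions that are defined for large $n$,
identified when they agree for large $n$, form a division ring
$\DD_\infty$ of noncommutative rational functions. Calculating in
$\DD_\infty$ means using identities between matrices, and $E$ and $F$
are expressions over $\DD_\infty$.

\begin{theorem}\label{t:2}
The composite mixtures $E$ and $F$ are equivalent if and only if they
reduce to a common expression over $\DD_\infty$.
\end{theorem}

\begin{proof}
Suppose that they are equivalent. For each power $n$ of $2$,
Lemma~\ref{l:model} provides a generic model over $\DD_n$ in which $E$
and $F$ are defined and $Ew=Fw$. Form the ultraproduct of these models
along a nonprincipal ultrafilter. It is a left $\DD_\infty$-vector
space, and an expression is defined in it if and only if it is defined
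in almost every factor. The invariance of $\Ser^\circ$ is therefore
inherited. So is \eqref{e:dim}: if $|K|$ vectors spanned $[K]$, then
the finitely many linear relations that express this would hold in
almost every factor, with the leaves remaining distinct. The
ultraproduct is thus a generic model in which $Ew=Fw$, and we conclude
from Lemma~\ref{l:red} and Proposition~\ref{p:1}(iv) as before.

Conversely, reductions to a common expression involve finitely many
elements of $\DD_\infty$ and finitely many equations between them. For
every large power $n$ of $2$, they remain valid for all tuples of
$n\times n$ matrices outside a proper algebraic set. For these
matrices, $E$ and $F$ agree on $\MM(\RR^n)^p$ by the soundness of the
rules. The value of a composite mixture at a point depends
continuously on the invertible matrices, since the strong monotonicity
and Lipschitz constants of all its subformulas are locally uniform.
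Hence $E$ and $F$ agree for all invertible matrices of size $n$ and,
on padding the data with identity operators, in every finite
dimension.

Now let $\HH$ be arbitrary and fix $x\in\HH$. Let $U$ be the span of
the inputs and outputs of all subformulas in the evaluation of $E$ and
$F$ at $x$, and set $V=U+\sum_j(L_jU+L_j^*U)$. The compressions of the
$A_i$ to the finite-dimensional space $V$ lie in $\MM(V)$ and keep the
values used. It remains to replace each $L_j$ by an invertible
operator on $V$ without changing $L_j$ or $L_j^*$ on $U$. Let $M$ be
the compression of $L_j$, and let $\Pi$ be the projector of $V$ onto
$V\cap U^\bot$. Since $L_j$ and $L_j^*$ are injective, $\Pi$ is
injective on $\ker M$ and on $\ker M^*$, which have the same
dimension. Let $\Delta$ be a partial isometry with initial space
$\Pi(\ker M)$ and final space $\Pi(\ker M^*)$. Then $\Delta$ and
$\Delta^*$ vanish on $U$, and the form
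$\scal{\Delta y}{y'}=\scal{\Delta\Pi y}{\Pi y'}$ is nondegenerate on
$\ker M\times\ker M^*$. Taking a Schur complement shows that
$M+\varepsilon\Delta$ is invertible for small $\varepsilon>0$. With
these data on $V$ the values of $E$ and $F$ at $x$ are unchanged, so
they are equal.
\end{proof}

\begin{remark}
Let us delimit the scope of these theorems.
\begin{enumerate}
\item
For rational coefficients, reduction decides the equivalence of
mixtures. To test whether $P^{-1}$ and $P'^{-1}$ are similar, one
reads the only possible factor off the slopes at $0$, which are
rational functions of the numbers $T_i'(0)$, and then compares reduced
expressions of smaller height.
\item
The maximality condition in Theorem~\ref{t:1}(iv)(a) cannot be
dropped. The operator $J_{A+B}+J_{(A+B)^{-1}}$ is the restriction of
$\Id$ to the range of $\Id+A+B$.
\item
An identity that is valid for all bounded linear operators is valid
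for isomorphisms, and is thus accounted for by Theorem~\ref{t:2}. We
do not determine which identities survive for noninvertible operators;
$L(L^*BL)^{-1}L^*=B^{-1}$ does not. The translations by fixed vectors
allowed in \cite{CP} are not part of our language.
\end{enumerate}
\end{remark}

\begin{remark}
Several ideas in the proof come from other fields.
Inequality~\eqref{e:dim} is of Schanuel type, and its proof by
derivations follows Ax \cite{Ax}. Related inequalities for generic
functions are due to Zilber \cite{Zilber} and Wilkie \cite{Wilkie}.
The use of submodularity in \eqref{e:tight} is familiar from the
predimension method of \cite{Hrushovski} and from the decomposition
theory of \cite{CE}. An analogue of Theorem~\ref{t:1}(iii), in which a
feedforward neural network is recovered from its output, is found in
\cite{Fefferman}.
\end{remark}

\section{Splitting algorithms}\label{sec:4}

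In this section the coefficients are real and $T$ is a fixed test
tuple on $\RR$. The lower bounds hold at this one tuple, so they
persist if the coefficients are tuned to the operators. First, in
contrast with Example~\ref{ex:foster}, no bounded amount of nesting is
sufficient, even for two operators.

\begin{corollary}
A reduced form of an admissible expression $E$ minimizes the height
and the number of occurrences of each variable among the admissible
expressions that agree with $E$ at $T$. In particular, set $E_0=X_1$
and $E_{h+1}=X_1\ps(X_2+E_h)$.
\begin{enumerate}
\item
No admissible expression of height less than $2h$ agrees with $E_h$ at
$T$.
\item
$T_1\ps(T_1+T_2)$ is not of the form \eqref{e:cp}, for any $m$, if the
$L_i$ are nonzero scalars and each of $A,B_i,C,D_i$ is the value at
$T$ of a mixture with at most one occurrence of a variable.
\end{enumerate}
\end{corollary}

\begin{proof}
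The first claim follows from items (i) and (iii) of
Theorem~\ref{t:1}. Atoms whose occurrences differ are dissimilar.
Hence, by induction, $E_{h+1}=(X_1^{-1}+(X_2+E_h)^{-1})^{-1}$ is an
atom of height $2h+2$, which gives (i). In (ii), $E_1$ is an atom with
three occurrences, whereas Lemma~\ref{l:red}, applied to each summand
of \eqref{e:cp}, produces atoms with at most two.
\end{proof}

The count of occurrences also constrains methods that do not proceed
by rewriting.

\begin{proposition}\label{p:calls}
Let $E$ be a mixture in whose reduced form $X_i$ occurs $n_i$ times.
Then, for every sufficiently small $x\neq0$ and every set
$Z\subset\RR$ of fewer than $n_i$ points, $T_i$ can be modified within
$\MM(\RR)$, away from $Z$, so that the value of $E$ at $x$ changes.
\end{proposition}

\begin{proof}
Let $R$ be a reduced form of $E$. By Proposition~\ref{p:1}, the $n_i$
arguments at which $T_i$ is evaluated in $R(T)x$ are smooth functions
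of $x$ with distinct Taylor series. For small $x\neq0$ they are
distinct numbers, and one of them, say $\xi$, is not in $Z$. Add to
$T_i$ a small bump that is nonzero at $\xi$ and vanishes near $Z$ and
near the other arguments. By \eqref{e:sound}, $R$ is still defined.
Every subexpression that does not contain the occurrence in question
maps its former input to its former output. If $R$ did so too, then,
subtracting the other terms in each sum and exchanging input and
output at each inversion, we would find that $T_i\xi$ is unchanged.
\end{proof}

An explicit step or a resolvent step inspects one point of a graph.
Thus, any algorithm whose fixed points yield the solution to
$z\in E(A)x$ needs at least $n_i$ such steps on $A_i$ to perform one
iteration and read off the solution. Otherwise the same fixed point
would serve for the modified operator.

Next, we ask when iterating can be avoided altogether. An
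\emph{explicit formula} is a scheme
\begin{equation}\label{e:slp}
y_0=x,\qquad
y_r=\Phi_r\Big(\sum_{j<r}\alpha_{r,j}y_j\Big)\quad(1\leq r\leq N),
\qquad\text{output}\;\;\sum_{j=0}^N\alpha_jy_j,
\end{equation}
with real coefficients, in which each $\Phi_r$ is one of $A_i$,
$A_i^{-1}$, and $J_{\gamma A_i}$ $(\gamma>0)$. Arbitrary compositions
are allowed in \eqref{e:slp}. An operator whose resolvent has such a
formula is the resolvent average \cite{BBMW},
\begin{equation}\label{e:avg}
\Big(\sum_{i=1}^p\omega_iJ_{A_i}\Big)^{-1}-\Id,
\qquad\omega_i\geq0,\quad\sum_{i=1}^p\omega_i=1.
\end{equation}

\begin{theorem}\label{t:3}
Let $E$ be an admissible expression.
\begin{enumerate}
\item
If an explicit formula computes $E(T)$, then every atom of a reduced
form of $E$ has a single occurrence of a variable.
\item
Suppose that $E$ is a mixture. Then $J_E$ has an explicit formula if
and only if a reduced form of $E$ has at most one occurrence of a
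variable in all. Moreover, $E$ is not a resolvent average with two or
more nonzero weights.
\item
Suppose that $E$ is defined and monotone at every tuple of smooth
operators in $\MM(\RR)$, that $E(B,\ldots,B)=B$ for every such
operator $B$, and that an explicit formula computes $J_E(T)$. Then $E$
agrees with a resolvent average wherever both are defined.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Let $R$ be a reduced form as in \eqref{e:R}, with $m\geq1$. We
work in the model of Lemma~\ref{l:model}, with $n=1$ and a field
$\DD=k$ that contains the parameters of $R$ and of \eqref{e:slp}, and
we replace each $y_r$ by its Taylor series. Steps whose argument is
$0$ return $0$ and can be deleted. Some step remains, since
$Rw\notin kw$. Each remaining step determines a leaf whose span
contains its argument and its result. By \eqref{e:tight}, the set
$H_r$ of the leaves of the first $r$ steps is tight, and
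$w,y_1,\ldots,y_r\in[H_r]$.

Set $K_j=K(S_j,w)$ and suppose that $|K_1|\geq2$. By
Proposition~\ref{p:1}(ii), $H_r\cap K_1$ is either empty or equal to
$K_1$. As $H_r$ acquires at most one leaf at a time,
$H_N\cap K_1=\varnothing$. The set $H=H_N\cup K_2\cup\cdots\cup K_m$
is then tight and disjoint from $K_1$, so that $[H]\cap[K_1]=kw$. But
$Rw\in[H_N]$ implies that $S_1w\in[H]\cap[K_1]$, which contradicts
Proposition~\ref{p:1}(i).

(ii): We first show that the constant of a reduced form of a mixture
is nonnegative. By induction, call a reduced expression \emph{good} if
its constant is strictly positive, or if its constant is $0$ and each
of its terms has strictly positive slope at $0$ and either has height
$0$ or is $\equiv P^{-1}$ with $P$ good. Slopes are computed at $T$.
We follow the proof of Lemma~\ref{l:red} for a mixture. The reduced
forms of $\Id$ and $X_i$ are good, and positive scalings preserve
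goodness. So do sums: constants add and, if both are $0$, similar
terms are positive multiples of one another. When a good $R$ with
positive slope is inverted, either $R^{-1}$ is an atom, or $c>0$ and
the new constant is $1/c$, or $R\equiv P^{-1}$ with $P$ good. The
result is good in each case.

With two or more nonzero weights, \eqref{e:avg} is reduced and has
constant $-1$, so it is not a mixture. Next, the constant of $\Id+E$
is nonzero. By the proof of Lemma~\ref{l:red}, $J_E$ thus has a
reduced form with at most one atom, which carries all the occurrences
in the reduced form of $E$. Necessity now follows from (i). For
sufficiency, observe that, by \eqref{e:single}, an atom with one
occurrence is similar to exactly one of
\begin{equation}\label{e:list}
X_ib,\qquad X_i^{-1}b,\qquad J_{\gamma X_i}b\qquad(b,\gamma\neq0).
\end{equation}
If the atom is defined at all positive multiples of $\Id$, then
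$\gamma>0$.

(iii): At each of the tuples considered, $E$ is continuous and
monotone, so that $J_E$ is defined. Its reduced form $R$ is therefore
defined there too. By (i), $R$ is a linear combination of $\Id$ and of
distinct expressions from \eqref{e:list} with $\gamma>0$. Let
$\omega_i$ be the coefficient of $J_{X_i}$. Replacing every variable
by $X_1$ and applying Theorem~\ref{t:1}(iii), we see that the constant
of $R$ is $0$ and that $\sum_i\omega_i=1$.

As in Proposition~\ref{p:calls}, fix $x$ at which the arguments of
each $T_i$ in $R(T)x$ are distinct. We can modify the $T_i$, keeping
them smooth and in $\MM(\RR)$, so that their values at these arguments
are unchanged and their slopes there are arbitrary strictly positive
numbers. The derivative of $R$ at $x$ is then a sum of nonconstant
functions of separate slopes, one for each term. It lies in $[0,1]$,
because $R$ is a resolvent. Hence the oscillations of these functions
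add up to at most $1$. The term $\omega_iJ_{X_i}$ contributes
$|\omega_i|$, and $\sum_i\omega_i=1$. Thus every $\omega_i$ is
nonnegative and there are no other terms. So $E$ agrees with
\eqref{e:avg} at $T$, and Theorem~\ref{t:1}(ii) applies.
\end{proof}

\section{Minimization problems}\label{sec:5}

The objective functions of \cite[Section~4]{CP} combine sums and
infimal convolutions of functions in the class $\Gamma_0(\HH)$ of
proper lower semicontinuous convex functions. Set $\qq=\|\cdot\|^2/2$.
To a mixture $E$ and to $f\in\Gamma_0(\HH)^p$ we attach a function
$E[f]$ by
\begin{equation}
\begin{gathered}
\Id[f]=\qq,\qquad X_i[f]=f_i,\qquad(E+F)[f]=E[f]+F[f],\\
(aE)[f]=aE[f],\qquad(Eb)[f]=b^{-1}E[f](b\,\cdot),\qquad
E^{-1}[f]=E[f]^*,
\end{gathered}
\end{equation}
as long as the sums formed are proper. Every formula built from the
$f_i$ and $\qq$ by sums, positive multiples, dilations, and
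conjugation arises in this way, and parallel sums correspond to closed
infimal convolutions. Differentiation could lose additive constants.
The next result shows that it does not, so that Moreau's decomposition
$(f\ps\qq)+(f^*\ps\qq)=\qq$ is the only nontrivial law of this
calculus as well.

\begin{theorem}\label{t:4}
For mixtures $E$ and $F$, the following are equivalent.
\begin{enumerate}
\item
$E$ and $F$ reduce to a common expression.
\item
$E[f]=F[f]$ for every $\HH$ and every tuple $f$ of differentiable
functions on $\HH$ with gradients in $\MM(\HH)$.
\item
For every $\HH$ and every $f\in\Gamma_0(\HH)^p$, the functions $E[f]$
and $F[f]$ agree on $\dom E(\partial f)\cap\dom F(\partial f)$. They
agree everywhere if $E(\partial f)$ and $F(\partial f)$ are maximally
monotone.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): For every real expression $G$ defined at
$\nabla f$, write $Gx$ for $G(\nabla f)x$ and define a function
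$\delta_G$ by
\begin{equation}
\begin{gathered}
\delta_{\Id}=0,\qquad
\delta_{X_i}(x)=f_i(x)-\scal{x}{\nabla f_i(x)}/2,\qquad
\delta_{G+G'}=\delta_G+\delta_{G'},\\
\delta_{aG}=a\delta_G,\qquad\delta_{Gb}(x)=b^{-1}\delta_G(bx),\qquad
\delta_{G^{-1}}(Gx)=-\delta_G(x).
\end{gathered}
\end{equation}
Each rule in \eqref{e:lin} and \eqref{e:simp} preserves this function.
For the rule on $(aGb)^{-1}$, both sides give $-(a/b)\delta_G(bx)$ at
$aG(bx)$. For Moreau's rule, both sides give $\delta_G(x)$ at $x+Gx$.
The other rules are immediate. Hence $\delta_E=\delta_F$. It remains
to note that, by induction,
$G[f](x)=\delta_G(x)+\scal{x}{Gx}/2$ for every mixture $G$.

(ii)$\Rightarrow$(iii): Set
$f_i^\varepsilon=(f_i\ps\varepsilon^{-1}\qq)+\varepsilon\qq$. The
gradient of this function is in $\MM(\HH)$, and
$f_i^\varepsilon\leq f_i+\varepsilon\qq$ and
$(f_i^\varepsilon)^*\leq f_i^*+\varepsilon\qq$. We claim that, if $G$
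is a mixture and $u\in G(\partial f)x$, then $G[f]\in\Gamma_0(\HH)$,
$u\in\partial G[f](x)$, and
\begin{equation}\label{e:fy}
G[f^\varepsilon](x)\leq G[f](x)+O(\varepsilon),\qquad
G[f^\varepsilon]^*(u)\leq G[f]^*(u)+O(\varepsilon).
\end{equation}
This holds for $\Id$ and $X_i$, and it passes to scalings and
inverses. It passes to sums because
$(\varphi+\psi)^*(u_1+u_2)\leq\varphi^*(u_1)+\psi^*(u_2)$, with
equality when $u_1\in\partial\varphi(x)$ and $u_2\in\partial\psi(x)$.
By the Fenchel--Young inequality and \eqref{e:fy},
\[
G[f^\varepsilon](x)\geq\scal{x}{u}-G[f^\varepsilon]^*(u)
\geq G[f](x)-O(\varepsilon).
\]
Thus $G[f^\varepsilon]\to G[f]$ pointwise on $\dom G(\partial f)$,
which proves the first assertion. If both operators are maximally
monotone, then Theorem~\ref{t:1}(iv)(a) applies, since differentiating
(ii) at the primitives of a test tuple gives $E(T)=F(T)$. Hence
$\partial E[f]=E(\partial f)=F(\partial f)=\partial F[f]$. The two
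functions differ by a constant, which is $0$ by the first assertion.

(iii)$\Rightarrow$(i): Take for $f$ the primitives of a test tuple on
$\RR$, differentiate, and apply Theorem~\ref{t:1}(ii).
\end{proof}

\begin{remark}
The subdifferential of the proximal average \cite{BGLW} is a resolvent
average. By Theorem~\ref{t:3}(ii), the subtraction in the formula
$(\sum_i\omega_i(f_i+\qq)^*)^*-\qq$ is therefore unavoidable: with two
or more nonzero weights, this function is not given by any formula in
the $f_i$ and $\qq$ that uses only sums, infimal convolutions,
conjugates, and positive scalings.
\end{remark}

\end{document}
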